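\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\df}{\doteq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\oeta}{\overline{\eta}}
\newcommand{\ozeta}{\overline{\zeta}}
\newcommand{\Simplex}{\mathbf{\Delta}(n)}
\newcommand{\FE}{\mathcal{F}^*\cap\mathcal{E}^*}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Measurement-based Resource Allocation:\\
An Elementary Proof of a Corrected Global Convergence Theorem}
\author{Claude}
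\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement-based schemes divide a resource among tasks, and tune their operation-levels, without a model of the tasks. Chasparis stated that one such two-timescale scheme spends almost all of its time near the limit points of a reduced differential equation, as the noise vanishes and the filter gain grows. We show that this is false without further conditions, and we give a short, self-contained proof of a corrected statement for the same algorithm. We require that the measurement noise and the filter bias be small relative to the fast step-size. We also require either that the dither amplitude exceed one, or that the noise be independent, nondegenerate and large relative to the bias. If the filtered derivative is replaced by the exact one, these additional conditions are not needed. The conclusion is sharper than the original: the process concentrates on the fair and efficient allocations. The proof uses two telescoping sums and elementary probability.
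\end{abstract}

\section{Introduction}

A resource manager often has to divide a resource, such as power or processor time, among tasks whose performance it can measure but cannot model. In the scheme of Chasparis \cite{Chasparis}, the shares move slowly so as to reduce a measure of unfairness. Meanwhile, the operation-level of each task moves quickly along an estimated derivative of its utility, perturbed by a random dither. The estimate is a quotient of two filtered signals.

The main result of that paper, \cite[Theorem~6.1]{Chasparis}, asserts that the process concentrates near the limit points of an ordinary differential equation (ODE) in which all operation-levels are optimal. The argument given there uses a compactness lemma for the filters, a stability analysis of a fast ODE, and two weak-convergence theorems from \cite{KushnerYin}.

Our purpose is to give a simpler proof. However, \emph{the theorem cannot be proved under its stated hypotheses, because it is false}. An operation-level can stick forever to an endpoint of its range, and arbitrarily small noise can erase the derivative from the quotient. We therefore add conditions on the noise, the filter bias and the dither (Assumption~\ref{As:Regime}). Under them we prove, directly in discrete time, that the process concentrates on the fair and efficient allocations, which form a subset of the limit points. For the exact-derivative recursion, to which \cite{Chasparis} seeks to reduce the problem, the same proof needs only the original hypotheses.

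Section~\ref{sec:Related} reviews earlier work and lists the contributions. Sections~\ref{sec:Problem} and~\ref{sec:Dynamics} describe the problem and the dynamics. Section~\ref{sec:Slow} treats the resources, and Section~\ref{sec:Overall} treats the operation-levels and completes the proof. Section~\ref{sec:Counter} contains the counterexamples, which the proof does not use. Section~\ref{sec:Conclusions} concludes.

\medskip
\textit{Notation:}
\begin{itemize}
\item $\Pi$ is the nearest-point map onto $[0,1]$, and $\Simplex$ is the set of probability vectors in $\mathbb{R}^n$.
\item $\mathcal{B}_\delta(A)$ is the set of points within Euclidean distance $\delta$ of $A$.
\item For a bounded random sequence $Y$, its long-run mean is
\[
\avg{Y}\df\limsup_{K\to\infty}\frac1K\sum_{k<K}\E[Y(k)].
\]
It is monotone, subadditive and invariant under time shifts. It does not change if we add to $Y(k)$ the increment $V(k+1)-V(k)$ of a bounded sequence.
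\item $o(\cdot)$ and $\mathcal{O}(\cdot)$ denote deterministic bounds as the step-size $\epsilon\downarrow0$, uniform in the time $k$. The threshold in ``for large $k$'' may depend on $\epsilon$ and on the initial state.
\end{itemize}

\section{Related Work and Contributions}\label{sec:Related}

The model and the algorithm are those of \cite{Chasparis}, which also has feasibility and starvation-avoidance statements. They extend the bandwidth allocation scheme of Chasparis, Maggio, Bini and {\AA}rz\'en \cite{CMBA}, who already name the replicator dynamics as a motivation. We are not aware of a later proof or correction of \cite[Theorem~6.1]{Chasparis}. The filters are motivated by \cite{ShammaArslan}, and a related gradient estimate built from consecutive measurements is studied in \cite{Zhang}. For recent error bounds on two-timescale recursions with constant step-sizes, see \cite{Kwon,Lamouri}.

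Both of our telescoping sums come from known ideas. For the resources, we use the fact that a potential increases along the replicator dynamics \cite{Shahshahani,Sandholm}; see also \cite{Benaim,MertikopoulosSandholm}. For the operation-levels, we use the squared-distance estimate of online gradient ascent \cite{Zinkevich}, with the comparison point renewed in blocks as in \cite{Besbes}. All estimates are derived below, and no result of these papers is invoked. The contributions are the following.

\begin{enumerate}
\item We observe that the reduced ODE has an explicit potential. This removes the need for an ODE approximation, and it yields fairness, which \cite[Section~6.3]{Chasparis} does not claim for general limit points.
\item We control the quotient by an exact identity for the filters and the fact that the dither rarely lets the denominator be small. This gives global convergence under Assumption~\ref{As:Regime}.
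\item We disprove the unrestricted statement, once with noiseless measurements and once with symmetric independent noise.
\end{enumerate}

\section{Problem Formulation and Objective}\label{sec:Problem}

\subsection{Framework}

There are $n$ tasks. Task $i$ has a weight $\lambda_i\in(0,1]$, an operation-level $s_i\in[0,1]$ and a share $v_i$ of the resource, with $v\in\Simplex$. The demand is fixed, as in \cite[Theorem~6.1]{Chasparis}, and we omit it from the notation.

\subsection{Utility function and efficiency}

We start from the hypotheses of \cite[Assumption~3.2]{Chasparis}.

\begin{assumption}[Utility function]\label{As:Utility}
Each utility $u_i:[0,1]^2\to\mathbb{R}$ is continuous, and $1\le u_i<c_i$ for a constant $c_i$. For every $v_i$, the function $u_i(\cdot,v_i)$ is concave and continuously differentiable.
\end{assumption}

Define the derivative, the optimal utility and the \emph{efficiency gap} by
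\[
g_i\df\partial u_i/\partial s_i,\qquad
u_i^*(v_i)\df\max_{s_i\in[0,1]}u_i(s_i,v_i),\qquad
G_i(s_i,v_i)\df u_i^*(v_i)-u_i(s_i,v_i).
\]
The functions $u_i$, $u_i^*$ and $G_i$ are uniformly continuous. The \emph{fairness measure} is
\[
\Phi_i(s,v)\df\frac{\lambda_i}{u_i(s_i,v_i)}-v_i\sum_{j=1}^n\frac{\lambda_j}{u_j(s_j,v_j)}.
\]

\begin{definition}[Fair and efficient allocation]
The set $\mathcal{F}^*$ of fair pairs $(s,v)\in[0,1]^n\times\Simplex$ is given by $\Phi_i=0$ for all $i$. The set $\mathcal{E}^*$ of efficient pairs is given by $G_i=0$ for all $i$.
\end{definition}

\subsection{Objective}

On $\mathcal{E}^*$, whether or not the maximizers are unique, $\Phi_i$ equals
\[
\phi_i(v)\df w_i^*(v_i)-v_iW^*(v),\qquad\text{where } w_i^*\df\lambda_i/u_i^*,\quad W^*(v)\df\sum_jw_j^*(v_j).
\]
The reduced ODE of \cite{Chasparis} is $\dot v=\phi(v)$. Let $\mathcal{L}$ be the set of efficient pairs $(s,v)$ such that $v$ is a limit point of this ODE. A zero of $\phi$ is the limit of a constant solution, so
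\begin{equation}\label{eq:Inclusion}
\FE\subseteq\mathcal{L}.
\end{equation}
The objective is to show that the fraction of time spent in $\mathcal{B}_\delta(\mathcal{L})$ tends to one in probability, for every $\delta>0$.

\section{Learning Dynamics}\label{sec:Dynamics}

\subsection{Resources update}

At step $k$ the manager measures $\tilde u_i(k)=u_i(s_i(k),v_i(k))+\eta_i(k)$, where the noise satisfies $|\eta_i(k)|\le\oeta$. With $w_i(k)\df\lambda_i/\tilde u_i(k)$, it sets
\begin{equation}\label{eq:Slow}
v_i(k+1)=v_i(k)+\epsilon F_i(k),\qquad F_i(k)\df w_i(k)-v_i(k)\sum_jw_j(k).
\end{equation}
Since $\epsilon$ and $\oeta$ will tend to zero, we assume throughout that $0<\epsilon\le1/(2n)$ and $0<\oeta\le1/2$.

\subsection{Operation-level update}

Let $h\df\epsilon\mu(\epsilon)$ be the fast step-size, let $\gamma$ be the filter gain, and put $\kappa\df h\gamma$. The step-size conditions of \cite{Chasparis} are
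\begin{equation}\label{eq:Steps}
0<\kappa<1,\qquad\text{and}\qquad h\to0,\quad \epsilon/h\to0\quad\text{as }\epsilon\downarrow0.
\end{equation}
The operation-levels and the filter states $\rho_i,\sigma_i\in\mathbb{R}$ follow
\begin{align}
s_i(k+1)&=\Pi\big[s_i(k)+h\tanh q_i(k)+h\zeta_i(k)\big],
& q_i(k)&\df\frac{\tilde u_i(k)-\rho_i(k)}{s_i(k)-\sigma_i(k)},\label{eq:Fast}\\
\rho_i(k+1)&=(1-\kappa)\rho_i(k)+\kappa\tilde u_i(k),
& \sigma_i(k+1)&=(1-\kappa)\sigma_i(k)+\kappa s_i(k).\label{eq:Filters}
\end{align}
We set $q_i(k)=0$ when its denominator vanishes. The dither $\zeta_i(k)$ is uniform on $[-\ozeta,\ozeta]$, for a fixed $\ozeta>0$. It is independent of the earlier steps and of the measurements at step $k$. Put $D\df1+\ozeta$, so that $s_i$ moves by at most $Dh$ per step.

\subsection{Parameter regimes}

Theorem~6.1 of \cite{Chasparis} claims that the objective is met under Assumption~\ref{As:Utility} and (\ref{eq:Steps}), for independent zero-mean noise, as $\oeta\downarrow0$ and $\gamma\to\infty$. It imposes no further relation between the parameters. To state the relations that we use, define the filter weights $p_j\df\kappa(1-\kappa)^{j-1}$, $j\ge1$, and the \emph{filter bias}
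\[
\beta\df\max_i\sum_{j\ge1}p_jR_i(j),\qquad
R_i(j)\df\sup_{\substack{|x'-x|\le Dhj\\|z'-z|\le2n\epsilon j}}
\big|u_i(x',z')-u_i(x,z)-g_i(x,z)(x'-x)\big|,
\]
where all arguments lie in $[0,1]$.

\begin{assumption}[Parameter regime]\label{As:Regime}
The parameters $\gamma$ and $\oeta$ depend on $\epsilon$ in such a way that (\ref{eq:Steps}) holds and $\oeta\to0$. In addition, one of the following holds.
\begin{itemize}
\item (R1) Large dither: $\oeta+\beta=o(h)$ and $\ozeta>1$.
\item (R2) Nondegenerate noise: $\oeta=o(h)$, $\beta=o(\oeta)$ and $\eta_i(k)=\oeta\,\nu_i(k)$. Here $\nu_i(k)\in[-1,1]$ is independent of the earlier steps, and its law does not depend on $k$ or $\epsilon$, has mean zero and is not a point mass.
\item (R3) Exact derivative: $q_i(k)$ is replaced in (\ref{eq:Fast}) by $g_i(s_i(k),v_i(k))$.
\end{itemize}
\end{assumption}

Cases (R1) and (R2) concern the unmodified algorithm, while (R3) is its idealization. Section~\ref{sec:Discussion} shows that $\beta=o(h)$ whenever the utilities are $C^1$ and $\kappa$ is bounded away from zero.

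\section{Resource Allocation Convergence Properties}\label{sec:Slow}

This section uses Assumption~\ref{As:Utility}, and it applies however the operation-levels are chosen.

\subsection{Feasibility and starvation avoidance}

\begin{proposition}[Feasibility and starvation avoidance]\label{Pr:Feasible}
Let $v(0)\in\Simplex$. Then $v(k)\in\Simplex$ and $|F_i(k)|\le2n$ for all $k$. There is $\alpha>0$, independent of $\epsilon$, such that $v_i(k)\ge\alpha$ for all $i$ and all $k\ge1/\epsilon$.
\end{proposition}
\begin{proof}
We have $\underline w\le w_i(k)\le2$, where $\underline w\df\min_i\lambda_i/(c_i+1)$. If $v(k)\in\Simplex$, then $\sum_iF_i(k)=0$, $|F_i(k)|\le2n$, and
\[
v_i(k+1)\ge(1-2n\epsilon)v_i(k)+\epsilon\underline w.
\]
By induction, $v(k)\in\Simplex$ and $v_i(k)\ge\frac{\underline w}{2n}\big(1-(1-2n\epsilon)^k\big)$. Take $\alpha=\underline w/(4n)$.
\end{proof}

\subsection{Fairness}

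In the long run, unfairness is bounded by inefficiency.

\begin{proposition}[Fairness]\label{Pr:Fair}
If $\oeta\to0$ as $\epsilon\downarrow0$, then
$\avg{|\phi(v)|^2}\le\frac{2n}{\alpha}\sum_i\avg{G_i}+o(1)$.
\end{proposition}
\begin{proof}
The potential
\[
\Psi(v)\df\sum_i\int_\alpha^{v_i}\frac{w_i^*(z)}{z}\,dz
\]
is $C^1$ on $[\alpha,1]^n$, with partial derivatives in $[0,1/\alpha]$. Since $\sum_i\phi_i=0$ on $\Simplex$, there we have
\[
\nabla\Psi\cdot\phi=\sum_i\Big(\frac{w_i^*}{v_i}-W^*\Big)\phi_i=\sum_i\frac{\phi_i^2}{v_i}\ge|\phi|^2.
\]
Also $|w_j-w_j^*|\le2|u_j^*-\tilde u_j|\le2(G_j+\oeta)$, so $|F_i-\phi_i|\le2\sum_j(G_j+\oeta)$. For $k\ge1/\epsilon$, the uniform continuity of $\nabla\Psi$ gives
\[
\frac{\Psi(v(k+1))-\Psi(v(k))}{\epsilon}=\nabla\Psi(v(k))\cdot F(k)+o(1)
\ge|\phi(v(k))|^2-\frac{2n}{\alpha}\sum_jG_j(k)-o(1).
\]
Take long-run means. The left side telescopes.
\end{proof}

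\section{Overall Convergence Properties}\label{sec:Overall}

It remains to show that $\avg{G_i}\to0$. In the three lemmas below, Assumptions~\ref{As:Utility} and~\ref{As:Regime} are in force. We fix a task and drop its index. We write $u(k)$, $g(k)$ and $G(k)$ for the values at $(s(k),v(k))$, and set
\[
b(k)\df s(k)-\sigma(k),\qquad \chi(k)\df\ind{0<s(k)<1}.
\]

\subsection{Derivative approximation}

Consider cases (R1) and (R2). Define the residual $r\df\tilde u-\rho-gb$, so that $q=g+r/b$ when $b\ne0$. Let $\hat\eta(k)\df\sum_{j=1}^kp_j\eta(k-j)$ be the filtered noise. Solving the linear recursions (\ref{eq:Filters}) gives
\begin{align}
r(k)=\eta(k)-\hat\eta(k)
&+\sum_{j=1}^kp_j\big[u(k)-u(k-j)-g(k)\big(s(k)-s(k-j)\big)\big]\nonumber\\
&+(1-\kappa)^k\big[u(k)-\rho(0)-g(k)\big(s(k)-\sigma(0)\big)\big].\label{eq:Identity}
\end{align}
The sum has modulus at most $\beta$. For small $\epsilon$, $\beta$ and hence $R(1)$ are finite, so the function $g$ is bounded. Therefore, with a constant $C$ independent of $k$,
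\begin{equation}\label{eq:Residual}
|r(k)-\eta(k)+\hat\eta(k)|\le\beta+C(1-\kappa)^k.
\end{equation}

\begin{lemma}[Derivative approximation]\label{Lm:Quotient}
$\avg{\chi\,|\tanh q-\tanh g|}\to0$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
This is trivial in case (R3). Otherwise put $\tau\df\sqrt{(\beta+3\oeta)/h}$, which tends to zero. By (\ref{eq:Residual}), $|r(k)|\le\tau^2h$ for large $k$. Then $|q(k)-g(k)|\le\tau$ unless $|b(k)|\le\tau h$.

If $\chi(k)=1$, the projection was inactive at step $k-1$. In that case $b(k)$ equals $h\zeta(k-1)$ plus the quantity $s(k-1)+h\tanh q(k-1)-\sigma(k)$, which is independent of $\zeta(k-1)$. Hence
\[
\Prob\big[\chi(k)=1,\ |b(k)|\le\tau h\big]\le\tau/\ozeta.
\]
The mean in the statement is thus at most $\tau+2\tau/\ozeta$.
\end{proof}

\subsection{Global convergence}

We bound the gap first inside the interval and then at its endpoints.

\begin{lemma}[Efficiency in the interior]\label{Lm:Interior}
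For every $\delta>0$, $\avg{\chi\,\ind{G\ge\delta}}\to0$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
Divide time into blocks of $N\df\lceil(\epsilon h)^{-1/2}\rceil$ steps. By (\ref{eq:Steps}), $N\epsilon\to0$ and $Nh\to\infty$. In a block starting at $k_0$, let $y$ be the smallest maximizer of $u(\cdot,v(k_0))$, and put $t(k)\df y-s(k)$. The share $v$ moves by $o(1)$ during the block. So concavity and uniform continuity give
\begin{equation}\label{eq:Concave}
t(k)g(k)\ge u(y,v(k))-u(k)\ge G(k)-o(1).
\end{equation}
In particular, $t\tanh g\ge\min\{tg,0\}\ge-o(1)$. If $G\ge\delta$ and $\epsilon$ is small, the middle term of (\ref{eq:Concave}) is at least $\delta/2$. Then $t$ and $g$ have the same sign, $|g|\ge\delta/2$, and $|t|$ is bounded away from zero by the uniform continuity of $u$. Hence, for some $c>0$ independent of $\epsilon$,
\begin{equation}\label{eq:Lower}
t\tanh g\ge c\,\ind{G\ge\delta}-o(1).
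\end{equation}
On the other hand,
\[
(y-s(k+1))^2\le(y-s(k))^2-2h\chi(k)t(k)\big(\tanh q(k)+\zeta(k)\big)+D^2h^2.
\]
For $\chi(k)=1$ this holds because $\Pi$ is nonexpansive. For $\chi(k)=0$ it holds because $t(k)(s(k+1)-s(k))\ge0$ at an endpoint. Sum over each block and take expectations. The dither terms have mean zero, so
\[
\avg{\chi\,t\tanh q}\le\frac1{2Nh}+\frac{D^2h}2=o(1).
\]
By Lemma~\ref{Lm:Quotient}, also $\avg{\chi\,t\tanh g}\le o(1)$. Now apply (\ref{eq:Lower}).
\end{proof}

\begin{lemma}[Efficiency]\label{Lm:Efficiency}
$\avg{G}\to0$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and an integer $M\ge1$. Let $\epsilon$ be so small that $Dh<1$ and $G$ changes by at most $\delta$ within $M$ steps. Given $k$, consider the decreasing events
\[
A_j\df\big\{G(k)\ge2\delta,\ s(k)=\dots=s(k+j)\in\{0,1\}\big\},\qquad0\le j\le M.
\]
A move away from an endpoint leads into $(0,1)$, so
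\[
\Prob[G(k)\ge2\delta]\le\Prob[A_M]+\sum_{j=0}^M\Prob\big[\chi(k+j)=1,\ G(k+j)\ge\delta\big].
\]
We claim that $\Prob[A_M]\le\varrho_M$ for small $\epsilon$ and large $k$, where $\varrho_M$ does not depend on $\epsilon$ and tends to zero as $M\to\infty$. Given this, Lemma~\ref{Lm:Interior} yields $\limsup_{\epsilon\downarrow0}\avg{\ind{G\ge2\delta}}\le\varrho_M$. The lemma follows, since $M$ and $\delta$ are arbitrary and $G$ is bounded.

To prove the claim, note that on $A_j$ the endpoint is not a maximizer at time $k+j$. By concavity, $g(k+j)$ points strictly into the interval. In case (R3), the process therefore leaves the endpoint with conditional probability at least $1/2$ at each step. In case (R1), the dither alone makes it leave with conditional probability at least $(\ozeta-1)/(2\ozeta)$. In both cases $\varrho_M$ decays geometrically.

In case (R2), choose $a\in(0,1/2]$ and $\pi>0$ such that each of $\nu\ge2a$ and $\nu\le-2a$ has probability at least $\pi$. Put $\hat\nu\df\hat\eta/\oeta$. Let $\theta\in\{-1,1\}$ be the sign of $g(k)b(k)$, with $\theta=1$ if this product is zero. On $A_j$ we have $b(k+j)=(1-\kappa)^jb(k)$, so $\theta gb\ge0$ at time $k+j$ as well. Suppose that $\theta\hat\nu\le a$ and $\theta\nu\ge2a$ at that time. Since $\beta=o(\oeta)$, (\ref{eq:Residual}) gives $\theta r\ge0$ for small $\epsilon$ and large $k$. Hence $gq\ge0$, and any inward dither makes the process leave. Thus
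\[
\Prob[A_j]-\Prob[A_{j+1}]\ge\frac\pi2\,\Prob\big[A_j,\ \theta\hat\nu(k+j)\le a\big],
\qquad\text{so}\qquad
\sum_{j<M}\Prob\big[A_M,\ \theta\hat\nu(k+j)\le a\big]\le\frac2\pi.
\]
Since $|\hat\nu|\le1$, we always have $a\le2\cdot\ind{\theta\hat\nu\le a}+\theta\hat\nu$. Average this over the times $k+j$, $j<M$, and integrate over $A_M$:
\[
a\,\Prob[A_M]\le\frac4{\pi M}+\E\Big|\frac1M\sum_{j<M}\hat\nu(k+j)\Big|\le\frac4{\pi M}+\frac1{\sqrt M}.
\]
For the last step, the average is a combination of the independent centered variables $\nu(l)$, with coefficients in $[0,1/M]$ that sum to at most one. Its second moment is therefore at most $1/M$.
\end{proof}

\begin{theorem}[Global convergence]\label{Th:Main}
Consider the recursions (\ref{eq:Slow}), (\ref{eq:Fast}) and (\ref{eq:Filters}) under Assumptions~\ref{As:Utility} and~\ref{As:Regime}, started at any $(s(0),v(0))\in[0,1]^n\times\Simplex$ and any filter states. Then $\FE$ is nonempty. For $\delta>0$, let $T_K$ be the fraction of the times $k<K$ at which $(s(k),v(k))\in\mathcal{B}_\delta(\FE)$. For every $\delta'>0$,
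\[
\lim_{\epsilon\downarrow0}\ \limsup_{K\to\infty}\ \Prob[T_K<1-\delta']=0.
\]
The same holds with $\mathcal{L}$ in place of $\FE$.
\end{theorem}
\begin{proof}
The function $H\df|\phi|^2+\sum_iG_i$ is continuous and nonnegative on the compact set $[0,1]^n\times\Simplex$, and its zero set is $\FE$. By Lemma~\ref{Lm:Efficiency} and Proposition~\ref{Pr:Fair}, $\avg{H}\to0$. So the minimum of $H$ is zero, and $\FE$ is nonempty. By compactness, $H\ge c_\delta>0$ outside $\mathcal{B}_\delta(\FE)$. Hence
\[
\limsup_{K\to\infty}\E[1-T_K]\le\avg{H}/c_\delta\to0.
\]
Markov's inequality and (\ref{eq:Inclusion}) finish the proof.
\end{proof}

\subsection{Discussion}\label{sec:Discussion}

We check that the conditions on $\beta$ can be met. Suppose that $g_i$ is continuous on $[0,1]^2$, with modulus of continuity $\omega_g$. Let $\omega_u$ be the modulus of continuity of $u_i$ in its second argument. Then
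\[
R_i(j)\le j\big(Dh\,\omega_g(Dhj)+2n\,\omega_u(\epsilon)\big).
\]
Keep $\kappa$ bounded away from zero, so that $\gamma=\kappa/h\to\infty$. Dominated convergence then gives $\beta=o(h)$ as soon as $\omega_u(\epsilon)=o(h)$ for each task. This holds for a suitable choice of $\mu$. For $C^1$ utilities it holds for \emph{every} $\mu$ allowed by (\ref{eq:Steps}). Whenever $\beta=o(h)$, there are noise levels $\oeta$ as required in (R1) or (R2).

For $C^2$ utilities, such as the heating model of \cite[Section~3.3.1]{Chasparis}, the same bound gives $\beta=\mathcal{O}(\gamma^{-2}+(\mu\gamma)^{-1})$ for all $\kappa\in(0,1)$. For example, $\mu=\epsilon^{-1/20}$, $\gamma=1/(2h)$ and $\oeta=\epsilon^{0.97}$ satisfy the rate conditions of (R2), with any $\ozeta>0$.

\section{Counterexamples}\label{sec:Counter}

The proof of \cite[Theorem~6.1]{Chasparis} passes to the limit in a quotient of two weakly convergent derivatives. It concludes that, for a fixed share, the maximizer is globally asymptotically stable for
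\[
\dot s=\mu\tanh\frac{u(s)-\rho}{s-\sigma},\qquad
\dot\rho=\mu\gamma(u(s)-\rho),\qquad
\dot\sigma=\mu\gamma(s-\sigma).
\]
This step fails. For every $s_0$, every $\gamma$ and every $C\neq0$, the functions $s=s_0$, $\rho=u(s_0)$ and $\sigma=s_0+Ce^{-\mu\gamma t}$ form a solution. We now show that the statement about the discrete process fails too.

\subsection{Sticking at an endpoint}

\begin{proposition}[Sticking]\label{Pr:Stick}
Let $n=2$, $\lambda_1=\lambda_2=1$, $\ozeta<1$, $\eta_i\equiv0$, and
\[
u_1=2-4(s_1-\tfrac12)^2,\qquad u_2=2-2(s_2-\tfrac12)^2.
\]
The only limit point of the reduced ODE is $(\frac12,\frac12)$. Yet there is an initial state from which $s(k)=(1,1)$ for all $k$ and $v(k)\to(\frac35,\frac25)$, for all $\epsilon\le1/4$, $h>0$ and $\kappa\in(0,1)$.
\end{proposition}
\begin{proof}
The ODE is $\dot v_i=\frac12-v_i$. Choose $Q$ with $\tanh Q>\ozeta$, and start from $s_i(0)=1$, $\sigma_i(0)=\frac12$ and $\rho_i(0)=\tilde u_i(0)-Q/2$. While $s_i=1$, the numerator and the denominator of $q_i$ are both multiplied by $1-\kappa$ at each step, so $q_i=Q$. Then $\tanh q_i+\zeta_i>0$, and $s_i$ stays at $1$. Hence $w(k)=(1,\frac23)$ for all $k$, and (\ref{eq:Slow}) gives the limit.
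\end{proof}

Zero noise obeys every bound $\oeta$, so this contradicts \cite[Theorem~6.1]{Chasparis} however the limits in $\epsilon$, $\oeta$ and $\gamma$ are ordered. It also shows that (R1) would not suffice with $\ozeta<1$ in place of $\ozeta>1$.

\subsection{Loss of the derivative in the noise}

The second example allows any dither amplitude and has nondegenerate noise. It takes $\epsilon\downarrow0$ before $\oeta\downarrow0$ and $\gamma\to\infty$.

\begin{proposition}[Noise]\label{Pr:Noise}
Fix $\gamma>0$, $\ozeta>0$ and $\oeta\in(0,\frac12]$. Let a task have utility $u=2-s$, whose only maximizer is $0$. Let its noise be $\pm\oeta$ with equal probabilities, independently of the earlier steps. If $\sigma(0)\in[0,1]$ and $\rho(0)=2-\sigma(0)$, then under (\ref{eq:Steps})
\[
\liminf_{\epsilon\downarrow0}\avg{\ind{s>1/8}}\ge\frac{\ozeta^2}{\ozeta^2+12D^2}.
\]
\end{proposition}
\begin{proof}
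Constants may depend on $\gamma$, $\oeta$ and $\ozeta$. Put $X\df\tanh q+\zeta$, and let $m(k)$ be the conditional mean of $X(k)$ given the earlier steps. We first show that $\avg{|m|}=\mathcal{O}(h^2)$.

By (\ref{eq:Identity}), $q=-1+(\eta-\hat\eta)/b$ when $b\ne0$. Let $J\df\ind{|\hat\eta|>\oeta/2}$. If $J=0$, the two possible values of $(\eta-\hat\eta)/b$ have opposite signs and modulus at least $\oeta/(2|b|)$. Since $1-\tanh x\le2e^{-2x}$, we then have $|m|\le e^{2-\oeta/|b|}$. Also $m=0$ when $b=0$. So, for a constant $C_0$,
\begin{equation}\label{eq:Drift}
|m|\le C_0b^4+J,\qquad
\E[J]\le16\,\E\big[(\hat\eta/\oeta)^4\big]\le48\Big(\sum_jp_j^2\Big)^2\le48\gamma^2h^2.
\end{equation}
Consider the $C^2$ function $V(b,\sigma)\df b^4e^{-B\sigma\sgn b}$, where $B\df4C_0/\gamma$. Without the projection, $(b,\sigma)$ would move by $h(X-\gamma b,\gamma b)$. Since $\sigma$ stays in $[0,1]$, the projection only moves $b$ towards zero without crossing it, which cannot increase $V$. By Taylor's formula, the conditional mean increment of $V$ is at most
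\[
he^{-B\sigma\sgn b}\big(4b^3m-4\gamma b^4-B\gamma|b|^5\big)+C_1h^2(b^2+h^2).
\]
By (\ref{eq:Drift}) and $|b|\le1$, the first bracket is at most $4J-4\gamma b^4$. Taking long-run means gives $\avg{b^4}\le C_2(h\avg{b^2}+h^2)$. Since $\avg{b^2}\le\avg{b^4}^{1/2}$, we obtain $\avg{b^4}=\mathcal{O}(h^2)$, and hence $\avg{|m|}=\mathcal{O}(h^2)$.

Next let $\psi(x)\df3\Pi[x]^2-2\Pi[x]^3$, so that $\psi(s(k+1))=\psi(s(k)+hX(k))$. The derivative $\psi'$ is bounded and $6$-Lipschitz. Moreover $\psi$ is convex on $(-\infty,\frac14]$, and $\psi''\ge3$ on $(0,\frac14)$. For $Dh\le\frac18$ it follows that
\[
\psi(s+hX)-\psi(s)-h\psi'(s)X\ge
\begin{cases}
\frac32h^2(X^+)^2,&s\le\frac18,\\
-3D^2h^2,&s>\frac18,
\end{cases}
\]
where $X^+\df\max\{X,0\}$. By convexity, $(X^+)^2\ge(\zeta^+)^2+2\zeta^+\tanh q$, and the right side has conditional mean $\ozeta^2/6+\ozeta m/2$. Divide by $h^2$ and take long-run means:
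\[
\frac{\ozeta^2}4\le\Big(\frac{\ozeta^2}4+3D^2\Big)\avg{\ind{s>1/8}}+\frac{C_3}h\avg{|m|}.
\]
The last term is $\mathcal{O}(h)$.
\end{proof}

The lower bound does not depend on $\oeta$ or $\gamma$. It therefore persists if $\oeta\downarrow0$ and $\gamma\to\infty$ slowly enough as $\epsilon\downarrow0$. Here $\beta=0$, so the condition $\oeta=o(h)$ cannot be relaxed to $\oeta\to0$ in either (R1) or (R2).

\section{Conclusions and Future Work}\label{sec:Conclusions}

The global convergence theorem of \cite{Chasparis} needs an additional condition that releases the operation-levels from the endpoints, and another that ties the noise to the step-size. Under Assumption~\ref{As:Regime} it holds with a sharper conclusion, and it follows from a potential for the resources and a squared distance for the operation-levels.

Our conditions are sufficient, and we do not claim that they are the weakest possible. In particular, we have not determined how far the conditions on the filter bias $\beta$ can be relaxed. For the unmodified algorithm, they limit how slowly $\gamma$ may grow and how irregular the utilities may be.

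\end{document}
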